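# Limits of weakening the quasiconvexity condition for a class of hybrid MPC problems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The paper considers hybrid MPC problems with linear state dynamics, a bounded scalar input entering through a continuous piecewise affine map, and a quadratic cost with strictly convex pieces. Almér, Mariéthoz and Morari characterized quasiconvexity of this cost, which guarantees that every local minimum is global. We determine how far the condition can be weakened if that guarantee is to be certified in polynomial time. When the plant is part of the input, the certificate cannot be extended to all star-convex costs unless P = NP. For each fixed plant with spectral radius at most one, it can. For one fixed stable plant with two affine pieces, however, deciding from the initial state and the horizon whether every local minimum is global is coNP-complete. For that plant, the initial states with this property are not a union of subexponentially many convex sets, and it is undecidable whether a given state has the property at every horizon.**

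## I. INTRODUCTION

The present paper studies when local search can be certified to solve a hybrid model predictive control (MPC) problem. The problem class is that of Almér, Mariéthoz and Morari [4], where the cost is piecewise quadratic on a rectangular partition of the input space. It is shown in [4] that, for horizons of at least two, this cost is quasiconvex exactly when it is convex, and that the corresponding initial states form a polyhedron. A stated purpose of that result is to identify initial states for which a gradient search finds the optimal input.

Gradient search needs much less than quasiconvexity. It is enough that the cost is star-convex, or that it has only one critical point. Call a test *sound* if it accepts only problems in which every local minimum is global. The following table states whether there is a sound polynomial-time test that accepts all costs with a given property. The negative entries assume P ≠ NP.

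| Property | Plant is part of the input | Plant is fixed, with spectral radius at most one |
|---|---|---|
| Quasiconvex | Yes (Lemma 3.2) | Yes |
| Star-convex | No (Theorem 4.1) | Yes, for every plant (Theorem 5.1) |
| One critical point | No | No, for some plant (Corollary 6.1) |

The main result is the last entry. The plant has a single breakpoint, and the Hessians of all pieces have condition number arbitrarily close to one, uniformly in the horizon. The same plant gives two limits that need no complexity assumption. The initial states without spurious local minima cannot be described by subexponentially many convex sets, and no algorithm decides whether a state is free of spurious minima at all horizons.

Several related problems are known to be hard. These include checking local optimality and finding local minima in quadratic programming [14], [3], and deciding convexity or quasiconvexity of polynomials [2], [1]. In the present class, local optimality and quasiconvexity are both easy to check, so the difficulty has a different source. Hardness and undecidability are also known for stability and controllability of hybrid systems [6], and stability of linear MPC is undecidable [12]. Those results take the system as input and do not concern the local minima of the cost. On the positive side, [8] gives a local method for hybrid MPC, and [10], [5] give sufficient conditions for global optimality. We know of no earlier lower bound on recognizing the initial states of a fixed plant for which all local minima are global.

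The main construction uses three known ideas. Turing machines are encoded by piecewise affine maps as in [13], [11]. A circuit is written as a quadratic cost with geometrically decreasing weights, as in [7]. A network is folded into one scalar signal by means of delays, in the spirit of [16]. What has to be added is a time-invariant positive definite cost in which unsuccessful guesses of the machine leave no critical points behind.

Section II defines the problem class and Section III the properties to be compared. Section IV treats arbitrary plants. Sections V and VI give the positive and negative results for a fixed plant. Section VII contains an example, and conclusions are drawn in Section VIII.

## II. PIECEWISE QUADRATIC MPC COSTS

Let $a=p_0<\dots<p_\nu=b$ and consider
$$x_{k+1}=Ax_k+B_iu_k+f_i\quad\text{if } p_{i-1}\le u_k\le p_i, \tag{1}$$
where $x_k\in\mathbb R^n$, the right-hand side is continuous, and all $B_i\ne0$. For $U=(u_0,\dots,u_{N-1})\in\Omega:=[a,b]^N$ the cost is
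$$V(U)=\sum_{l=1}^N(x_l-x_{\rm ref})'Q(x_l-x_{\rm ref}),\qquad Q=Q'>0. \tag{2}$$
A *plant* consists of (1), $Q$ and $x_{\rm ref}$. All data are rational, and $N$ is written in unary. We put $u^\pm=\max\{\pm u,0\}$.

The breakpoints divide $\Omega$ into $\nu^N$ boxes, called cells, and $V$ is quadratic on each. Within a cell, an increment $h$ of $U$ gives state increments with $\Delta x_{k+1}-A\Delta x_k=B_ih_k$. Hence the quadratic part of every piece is at least $\sigma\|h\|^2$, where $\sigma>0$ depends only on the plant.

Define the costates by
$$\eta_{N+1}=0,\qquad \eta_k=A'\eta_{k+1}+2Q(x_k-x_{\rm ref}). \tag{3}$$
The left and right partial derivatives $D_k^-V$ and $D_k^+V$ equal $B_i'\eta_{k+1}$, where $i$ indexes the interval on the corresponding side of $u_k$. We set $D_k^-V=-\infty$ if $u_k=a$, and $D_k^+V=+\infty$ if $u_k=b$.

*Definition 2.1:* $U$ is *critical at $k$* if the closed interval between $D_k^-V(U)$ and $D_k^+V(U)$ contains zero. It is *critical* if this holds for all $k$. It is *$\epsilon$-critical* if all these intervals meet $[-\epsilon,\epsilon]$.

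Since the pieces are convex, $U$ is a local minimizer iff $D_k^-V\le0\le D_k^+V$ for all $k$. Thus local minimizers are critical.

A critical point is the unique stationary point of a piece on the affine hull of some face of a cell. It therefore solves a nonsingular linear system and has polynomial bit size.

## III. QUASICONVEXITY AND WEAKER PROPERTIES

*Definition 3.1* (see [15]): $V$ is *star-convex* if it has a global minimizer $U^*$ such that
$$V(U^*+t(U-U^*))\le(1-t)V(U^*)+tV(U)\quad\forall U\in\Omega,\ t\in[0,1].$$

We compare four properties.

- (P1) $V$ is quasiconvex, that is, its sublevel sets are convex.
- (P2) $V$ is star-convex.
- (P3) $V$ has exactly one critical point.
- (P4) Every local minimizer of $V$ is global.

For $N\ge2$, Corollaries 5.1 and 5.2 of [4] state that (P1), convexity, and nonnegativity of all jumps $D_k^+V-D_k^-V$ are equivalent. Hence (P1) implies (P2) for $N\ge 2$. Clearly (P3) implies (P4). The next lemma shows that (P2) implies (P3).

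*Lemma 3.1:* If $V$ is star-convex and $U$ is $\epsilon$-critical, then $\|U-U^*\|\le\nu^2N^{5/2}\epsilon/\sigma$.

*Proof:* $V$ is nondecreasing along the segment from $U^*$ to $U$. The cells cut this segment into at most $N\nu$ parts, and the longest part gives
$$V(U)-V(U^*)\ge\sigma\|U-U^*\|^2/(N\nu)^2.$$
Let $G$ be the gradient at $U$ of the piece on a cell containing $U$. Star-convexity gives $G'(U-U^*)\ge V(U)-V(U^*)$, first in the interior of the cell and then everywhere on it by continuity.

The cell can be chosen separately in each coordinate. By $\epsilon$-criticality we can choose it so that $G_k(u_k-u_k^*)\le\epsilon|u_k-u_k^*|$ for all $k$. Then $V(U)-V(U^*)\le\epsilon\sqrt N\|U-U^*\|$, and the claim follows. ∎

The test in [4] has one condition for each of the $N(\nu-1)\nu^{N-1}$ surfaces between cells. These conditions can be merged.

*Lemma 3.2:* For $N\ge2$, the initial states satisfying (P1) are described by $N(\nu-1)$ linear inequalities, computable in polynomial time.

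*Proof:* The jump at $u_k=p_i$ is $(B_{i+1}-B_i)'\eta_{k+1}$. By (1) and (3), it is an affine function of $x_0$ plus a sum of piecewise affine functions of the single variables $u_l$, $l\ne k$. Minimize each of these functions over $p_0,\dots,p_\nu$. This leaves one inequality for each pair $(k,i)$. ∎

## IV. THE CASE OF ARBITRARY PLANTS

We use the following result of Håstad [9] and Zuckerman [17]. For every fixed $0<\epsilon<1/2$, it is NP-hard to distinguish $N$-vertex graphs with independence number $\alpha\ge N^{1-\epsilon}$ from those with $\alpha\le N^\epsilon$.

*Theorem 4.1:* If the plant is part of the input, it is NP-hard to distinguish problems that violate (P4) from problems that satisfy (P2). This holds with $\nu=2$, $A$ nilpotent and $x_0=0$.

*Proof:* Take a graph on $N$ vertices, with $N$ large. Put
$$k=\lceil N^{3/4}\rceil,\quad c=\frac3{k-1},\quad K=5N^4,\quad w_i=1+\frac iN.$$
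Let $G_{ii}=0$. For $i\ne j$, let $G_{ij}=1-c$ if $ij$ is an edge and $G_{ij}=-c$ otherwise. For $v\in[-1,1]^N$ define
$$y_i=1-v_i^-,\qquad g_i=2+\sum_jG_{ij}y_j,$$
$$F(v)=\sum_i\Big(w_iy_i^2+Kw_i(v_i^+)^2+2v_i^+g_i\Big).$$
The point $v^*=(-1,\dots,-1)$ has $F(v^*)=0$.

We first realize $F$ as an MPC cost. Let $A$ shift $N$ blocks of size two, and let the input write $(u^+,u^-)$ into the first block. With $v_i=u_{N-i}$ and $x_0=0$,
$$x_N=(v_1^+,v_1^-,\dots,v_N^+,v_N^-),\qquad x_{N-j}=(A')^jx_N.$$
Write $F=x_N'Mx_N+2m'x_N+\text{const}$. The symmetric matrix $M$ has diagonal entries $Kw_i$ and $w_i$, and the entry $-G_{ij}$ in position $(v_i^+,v_j^-)$.

Set $Q=M-AMA'$. Its diagonal entries are at least $K/N$ in the plus coordinates and at least $1/N$ in the minus coordinates. Its other entries form a block of norm at most $2N$ between these two groups. Since $K/N^2>4N^2$, we have $Q>0$. With $x_{\rm ref}=-Q^{-1}(I-A)m$, the sum (2) telescopes to $F$ plus a constant.

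*Case 1:* Assume $\alpha\le N^{1/4}$. Consider the interior of the cell where $v_i>0$ exactly for $i\in S$. Put $s=|S|$ and $Y=\sum_{j\notin S}y_j$. Differentiation gives
$$\begin{aligned}\nabla F'(v-v^*)-F={}&\sum_{j\notin S}w_jy_j^2+\sum_{i\in S}(2g_i-w_i)\\&+\sum_{i\in S}v_i\Big(Kw_iv_i+2Kw_i+2\sum_{j\notin S}G_{ij}y_j\Big).\end{aligned}$$
The first sum is at least $Y^2/N$, and the last is nonnegative. By Turán's theorem, $S$ spans at least $(s^2/\alpha-s)/2$ edges. Hence
$$\sum_{i\in S}g_i\ge s+s^2/\alpha-cs(s+Y).$$
Since $w_i\le2$, we obtain
$$\nabla F'(v-v^*)-F\ge\frac{Y^2}N-2csY+\frac{2s^2}\alpha-2cs^2\ge s^2\Big(\frac2\alpha-2c-c^2N\Big).$$
This is nonnegative for large $N$, because $2c+c^2N=O(N^{-1/2})$. Thus $F(v^*+t(v-v^*))/t$ is nondecreasing in $t$. It tends to zero as $t\downarrow0$, so $F\ge0$ and $F$ is star-convex.

*Case 2:* Assume $\alpha\ge N^{3/4}$. Let $S$ be an independent set of size $k$, and let $v$ minimize $F$ on the corresponding closed cell.

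Since $g_i\ge-N$, optimality gives $v_i\le N/K$ for $i\in S$. It then gives $y_j\le\sum_{i\in S}v_i\le N^2/K$ for $j\notin S$. Hence $Y<1$, and $v_j<0$ for $j\notin S$. For $i\in S$ we have
$$g_i\le2-c(k-1)+Y<0,$$
so $v_i>0$. No coordinate of $v$ is zero, and therefore $v$ is a local minimizer on the whole box. It is not global, since $F(v)\ge k(1-N^2/K)>0$. ∎

## V. STAR-CONVEXITY FOR A FIXED PLANT

In a control application the plant is known in advance. The test of [4] can then be extended by one step.

*Theorem 5.1:* Fix a plant for which $A$ has spectral radius at most one. There is a polynomial-time test on $(x_0,N)$ that accepts whenever (P2) holds, and accepts only if (P3) holds.

*Remark 5.1:* The degree of the polynomial grows with the state dimension. The theorem locates the complexity boundary and is not proposed as an on-line method.

*Proof:* We maintain a box $\mathcal B\subset\Omega$, with sides at most $\rho$, that contains all critical points. Initially $\mathcal B=\Omega$. The powers of $A$ grow at most polynomially. Hence, as $U$ ranges over $\mathcal B$, each $x_k$ and $\eta_k$ stays within ${\rm poly}(N)\rho$ of its value at the center.

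Let $h=\rho/q(N)$, where the polynomial $q$ is chosen below. As candidates for $x_k$ and $\eta_k$, take a grid of mesh $h$ covering these ranges. As candidates for $u_k$, take $p_0,\dots,p_\nu$ and the multiples of $h$ in $[a,b]$ within distance $h$ of the $k$th side of $\mathcal B$.

A *chain* is a choice of candidates that satisfies (1) and (3) with errors at most $Ch$, and whose numbers $B_i'\eta_{k+1}$ pass the test for $Ch$-criticality. These conditions couple only consecutive triples $(u_{k-1},x_k,\eta_k)$. The chains are therefore the paths through a layered graph, which has polynomial size because $n$ is fixed.

For a suitable constant $C$, every critical point rounds to a chain. Here breakpoints are left fixed, and every other input is moved by at most $h$ within its closed interval. Conversely, the input sequence of any chain is ${\rm poly}(N)h$-critical, because the errors in (1) and (3) are amplified only polynomially.

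By graph search, compute the smallest box containing the input sequences of all chains. Enlarge it by $h$ within $\Omega$. The new box contains all critical points. If (P2) holds, Lemma 3.1 bounds its sides by ${\rm poly}(N)h$, where the polynomial does not depend on $q$. Choose $q$ so that this bound is at most $\rho/2$.

The test rejects if some side exceeds $\rho/2$. Otherwise it repeats the step with the new box and $\rho/2$. Critical points have polynomial bit size, so after polynomially many steps the box can contain only one of them. The test then accepts. ∎

## VI. LOWER BOUNDS FOR A FIXED PLANT

We now construct a plant whose spurious local minima detect accepting runs of a nondeterministic Turing machine. The machine is first written as a network, and the network is then written as an MPC cost.

*The machine.* Take a one-tape machine with states $1,\dots,J$, where $J$ is accepting and is not the initial state. In each step it chooses between two moves, possibly equal, labeled $g=-1$ and $g=0$. After accepting or rejecting, it enters an idle state and stays there. Thus state $J$ occurs at most once in a run. The *default run* is the one in which every choice is $-1$.

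Let the tape symbols be $0,\dots,d-1$, with $0$ the blank. Encode a half-tape $a_1a_2\dots$ by $1+\sum_i2a_i(2d)^{-i}$. Encode a configuration by the vector $\xi\in[1,\infty)^3$ consisting of the state and the two half-tapes.

Fixing the state, the first symbol of each half-tape and the choice confines $(\xi,g)$ to a box $R_j=\prod_{i=1}^4[a_{ji},b_{ji}]$. On this box the move is a rational affine map $F_j(\xi)$. In each coordinate, any two of the intervals are equal or at distance at least $2\gamma$, where $\gamma=1/(4d)$. Put
$$h_j(v)=\sum_{i=1}^4\big[(a_{ji}-\gamma-v_i)^++(v_i-b_{ji}-\gamma)^+\big],$$
$$f(\xi,g)=\sum_j\big(F_j(\xi)-Mh_j(\xi,g)\mathbf 1\big)^+.$$
The function $h_j$ vanishes near $R_j$, is at least $\gamma$ on the other boxes, and grows linearly at infinity. For a large integer $M$ we therefore have the following.

- The map $f$ is bounded on $\mathbb R^4$.
- At every pair of an encoded configuration and a choice, $f$ returns the next configuration and is locally independent of $g$. Every argument of $(\cdot)^+$ has modulus at least $\gamma$ there.

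*The network.* Step $t\ge1$ is represented by $m$ nodes, in the following order.

1. Four *gates* copy $\xi_{t-1}$ and a scalar $s_{t-1}$, where $s_0=0$.
2. A *guess* holds $g_t$.
3. Further gates compute $\xi_t=f(\xi_{t-1},g_t)$ and $s_t=s_{t-1}/2+g_t$ from the copies and the guess.
4. An *alarm* has the rule $s_t-4-5(J-\xi_{t,1})$.

Using $v^+=(v+|v|)/2$, we let the rule of each gate be either a rational affine function of earlier nodes or the modulus of one earlier gate. The gates whose modulus is taken hold the arguments of $(\cdot)^+$ and are called *switches*. A node is a *child* of the nodes that occur in its rule. Alarms have no children.

In an exact run $s_t\in[-2,0]$. The rule of the alarm then takes a value in $[-6,-4]$ if the state is accepting, and a value at most $-9$ otherwise.

Put $P=2^{m+1}$ and assign node $i$ of step $t$ to the time slot $k=tP+2^i$. We call $i$ its *type*. The remaining slots are *vacant*. A child follows its parent by fewer than $P$ slots. The differences $2^i-2^j$, $i\ne j$, are distinct and nonzero modulo $P$. Consequently, **a lag $\ell\in\{1,\dots,P-1\}$ between two nodes determines both of their types.**

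We number the $N$ control inputs $u_P,\dots,u_{E-1}$, where $E=P+N$. Let $\mu>0$ be a small rational number and put $\lambda=\mu^2$. The value of node $k$ is $z_k=\lambda^{-k}u_k$.

Slots $0,\dots,P-1$ hold fixed data, namely the initial configuration $\xi_0$ at its three nodes and zero elsewhere. For $k\ge E$ we set $z_k=0$. For a gate or alarm with rule $\phi_k$, let $r_k=z_k-\phi_k(z)$.

Given $\kappa\in(0,1]$, define
$$c_k=\begin{cases}r_k^2&\text{for a gate},\\ r_k^2-14z_k^+&\text{for an alarm},\\ (z_k^--1)^2+(z_k^+)^2+2\kappa\mu^{-k}z_k^+&\text{for a guess},\end{cases} \tag{4}$$
$$W=\sum_{\text{nodes }k\ge P}\lambda^{2k}\big(\omega_kc_k-\delta_kz_k^2\big),\qquad\delta_k=\lambda(k-N)^+. \tag{5}$$
The terms $\delta_k$ account for the end of the horizon, and $\delta_k\le P\lambda$ for $k<E$. The weights $\omega_k$ depend only on the type and solve
$$\omega_k+\sum_{j\text{ child of }k}\omega_j\beta_{jk}^2\lambda^{2(j-k)}=1, \tag{6}$$
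where $\beta_{jk}$ is the coefficient of $z_k$ or $|z_k|$ in $\phi_j$. For small $\mu$, this system has a rational solution with all $\omega_k\in[1/2,1]$.

Below, $C$ and $C_1$ denote constants that depend only on the machine, and $C$ may change from line to line. All requirements that $\mu$ be small also depend only on the machine.

*Lemma 6.1:* For small $\mu$ there is a plant with $\nu=2$, breakpoints $-1,0,1$, $x_{\rm ref}=0$ and spectral radius $\mu$, and there is a rational affine map $(\xi_0,\kappa)\mapsto x_0$, with the following properties. For every $N$, up to a constant,
$$V=\sum_{k=P}^{E-1}\Big[(1-\delta_k)u_k^2+u_k\sum_{\ell=1}^{P-1}\big(\alpha_\ell^+u_{k-\ell}^++\alpha_\ell^-u_{k-\ell}^-\big)+\theta_k^+u_k^++\theta_k^-u_k^-\Big]. \tag{7}$$
Here $|\alpha_\ell^\pm|\le C\lambda^\ell$ and $|\theta_k^\pm|\le C\mu^k$, with $\theta_k^\pm=\mu^k$ in vacant slots. On the subspace where the vacant inputs are zero, $V-W$ is constant.

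*Proof:* Expand (5) in the variables $u_k$. By (6), the coefficient of $u_k^2$ is $1-\delta_k$.

A product of two different variables comes from a child and its parent, or from two parents of one child. Only the earlier variable can appear through its modulus. If the lag is $\ell$, the coefficient is $O(\lambda^\ell)$ and depends only on $\ell$ and the two types, hence only on $\ell$. This defines $\alpha_\ell^\pm$, which we set to zero for lags that do not occur.

The terms of degree one define $\theta_k^\pm$ at the nodes. Together with the values in the vacant slots, each of the sequences $\theta_k^\pm$ is $\lambda^k$ times a $P$-periodic sequence plus $\mu^k$ times a $P$-periodic sequence. The periodic sequences are affine in $\kappa$.

It remains to realize (7). The state has two parts. The first is a shift register which, after input $k$, holds $X_\ell=(X_\ell^+,X_\ell^-)=(u_{k-\ell}^+,u_{k-\ell}^-)$ for $0\le\ell<P$. It is initialized with the fixed data.

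The second part, $\zeta$, is autonomous with matrix ${\rm diag}(\lambda\Pi,\lambda\Pi,\mu\Pi,\mu\Pi)$, where $\Pi$ is the cyclic shift of order $P$. It is initialized so that two fixed linear functions $\Theta^\pm$ of $\zeta$ equal $\theta_k^\pm$ after input $k$. Define
$$\begin{aligned}x'Qx={}&(1-(P-1)\lambda)\|X_0\|^2+\lambda\sum_{\ell\ge1}\|X_\ell\|^2\\&+(X_0^+-X_0^-)\sum_{\ell\ge1}(\alpha_\ell^+X_\ell^++\alpha_\ell^-X_\ell^-)\\&+\Theta^+X_0^++\Theta^-X_0^-+\Gamma\|\zeta\|^2.\end{aligned}$$
Since $\alpha_\ell^\pm=O(\lambda)$, the Schur complement of the register part with respect to $X_1,\dots,X_{P-1}$ is $I-O(\lambda)$. The register part is thus positive definite, and $Q>0$ for a large integer $\Gamma$.

Summing over the horizon, $u_k^2$ receives the weight
$$1-(P-1)\lambda+\lambda\min\{P-1,E-1-k\}=1-\delta_k.$$
The other nonconstant terms are those of (7). ∎

Call $U$ *weakly critical* if it is critical at every slot, except possibly at guesses and alarms where $u_k=0$. The *run of $U$* takes the choice $-1$ where the guess is negative and the choice $0$ otherwise. Let $\hat z$ denote the exact node values of this run.

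Let $L\ge1$ bound the sum of the moduli of the coefficients in every rule. At a node $k$ with $P\le k<E$, each one-sided derivative of $W/(2\omega_k\lambda^{2k})$ with respect to $z_k$ differs from that of $c_k/2$ by at most
$$e_k:=2L\sum_{j\text{ child of }k}\lambda^{2(j-k)}|r_j|+2\delta_k|z_k|. \tag{8}$$

*Lemma 6.2:* Let $\mu$ be small and let $U$ be weakly critical. Let $\tau$ be the first alarm slot in $[P,E)$ with $z_\tau\ge0$, and let $\tau=E$ if there is none. Then the following hold.

1) All control inputs satisfy $|u_k|<1$, and the vacant inputs are zero.

2) All node values and residuals are bounded by $C$, and all $e_k\le C_1\lambda$.

3) For nodes $P\le k<\tau$,
$$e_k\le C_1\lambda^{1+(\tau-P-k)^+},\qquad|z_k-\hat z_k|\le C\lambda<\gamma. \tag{9}$$

4) If $\tau<E$ and $U$ is critical at $\tau$, then the run of $U$ accepts in the step containing $\tau$.

*Proof:* 1) If $u_k\ne0$, criticality and (7) give
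$$|u_k|\le C\mu^k+C\sum_{0<|j-k|<P}\lambda^{|j-k|}|u_j|.$$
This also holds if $u_k=0$, and the fixed data satisfy $|u_k|\le C\mu^k$. Put $\rho=\max_k\mu^{-k}|u_k|$. Since $\lambda=\mu^2$, we get $\rho\le C+C\mu\rho$, so $\rho\le C$. In particular $|u_k|<1$ for $k\ge P$.

The product terms in (7) now contribute at most $C\mu^{k+1}<\mu^k$ to $D_k^\pm V$. In a vacant slot, the derivative is therefore positive if $u_k>0$ and negative if $u_k<0$. Hence $u_k=0$, and from now on we may work with $W$.

2) At a gate, criticality gives $|r_k|\le e_k$. At a guess, it gives $|z_k-\hat z_k|\le e_k$, which is also true if $z_k=0$. At an alarm, either $z_k=0$ or $|r_k|\le7+e_k$.

Put $Z=\max|z_k|$ and $e=\max e_k$. By (8), $e\le C\lambda(1+Z)$. On the other hand, $f$ is bounded, the recursion for $s_t$ is a contraction, and each step has $m$ nodes. The preceding residual bounds therefore give $Z\le C(1+e)$. For small $\mu$, these two inequalities imply $Z\le C$ and $e\le C_1\lambda$.

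3) Alarms before $\tau$ are negative, so they also satisfy $|r_k|\le e_k$. For $k\ge\tau-P$, the first bound in (9) follows from 2). For $k<\tau-P$, we have $\delta_k=0$, and all children of $k$ precede $\tau$. Backward induction in (8) gives
$$e_k\le2L\sum_{j>k}\lambda^{2(j-k)}C_1\lambda^{1+\tau-P-j}\le C_1\lambda^{1+\tau-P-k}$$
once $2L\lambda/(1-\lambda)\le1$.

Propagating these errors forward through the rules, with $L\lambda\le1/2$, gives
$$|z_k-\hat z_k|\le\sum_{j<\tau}L^{\tau-j}C_1\lambda^{1+(\tau-P-j)^+}\le C\lambda.$$

4) If the run does not accept in that step, then (9) gives $\phi_\tau(z)\le-8$, so $r_\tau\ge8$. Both one-sided derivatives of $c_\tau/2$ are then at least $1>e_\tau$. This contradicts criticality at $\tau$. ∎

*Theorem 6.1:* For every machine as above and every sufficiently small rational $\mu$, the plant of Lemma 6.1 has the following properties for every input word.

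1) Let $\kappa=\mu^N$. If no run accepts, then (P3) holds. If some run accepts at a step $T\le N/(10P)$, then (P4) fails.

2) Let $\kappa=1$. If the default run never accepts, then (P3) holds. If it accepts at a step $T\le N/(10P)$, then (P4) fails.

*Remark 6.1:* The cost of a guess has its minimum at $-1$. When $\kappa\mu^{-k}$ is small, it is also almost flat just to the right of $0$. A guess can rest there only if a later alarm pulls it upward, and an alarm does so only after an accepting run.

*Proof:* We begin with the two claims of (P3). Let $U$ be critical. At a guess with $z_k\ge0$, both one-sided derivatives of $c_k/2$ are at least $\min\{1,\kappa\mu^{-k}\}$. Hence
$$e_k<\min\{1,\kappa\mu^{-k}\}\quad\Longrightarrow\quad z_k<0. \tag{10}$$

In case 1), Lemma 6.2 gives $\tau=E$. Then (9) yields
$$e_k\le C_1\lambda^{1+(N-k)^+}<\mu^{(N-k)^+},$$
so all guesses within the horizon are negative by (10). In case 2), they are negative because $e_k\le C_1\lambda<1$. The run of $U$ is then the default run within the horizon, and Lemma 6.2 again gives $\tau=E$.

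In both cases, every critical point has zero vacant inputs, negative guesses and negative alarms. By (9), its switches have the same strict signs as in the default run. On the convex set defined by these signs, $W$ is a single strictly convex quadratic. Its gradient vanishes at each critical point, so there is at most one. A global minimizer exists, which proves (P3).

Now fix a run that accepts at step $T\le N/(10P)$, taking the default run in case 2). Let $\tau^*$ be the alarm slot of step $T$, so that $\tau^*<2PT\le N$. Let $U$ minimize $V$ over $\Omega$ subject to the following constraints:

- $u_{\tau^*}\ge0$;
- in steps $1,\dots,T$, the guess is nonpositive where the run chooses $-1$, and nonnegative where it chooses $0$.

Then $U$ is weakly critical. We show that all the added constraints are strict at $U$, and that $U$ is not a global minimizer.

A guess constrained to be nonpositive cannot be zero, since the left derivative of $c_k/2$ there is $1>e_k$. The run of $U$ therefore agrees with the chosen run up to step $T$. That run does not accept earlier, so Lemma 6.2 gives $\tau=\tau^*$.

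By (9), $\phi_\tau(z)$ lies within $C\lambda$ of $[-6,-4]$. The variable $z_\tau$ enters $W$ only through $c_\tau$, and hence
$$z_\tau=\phi_\tau+7>0,\qquad r_\tau=7,\qquad c_\tau=-49-14\phi_\tau>0.$$
Replacing $z_\tau$ by $\phi_\tau$ stays in $\Omega$ and lowers $c_\tau$ to zero. Thus $U$ is not a global minimizer.

It remains to treat a guess $k$, in a step $t\le T$, that is constrained to be nonnegative. This occurs only in case 1). Suppose that $z_k=0$. Increase $z_k$ at unit rate, keep the other guesses and all alarms fixed, and move the gates before $E$ so that their residuals stay constant. This motion is feasible for a short time.

The switches of step $t$ have the signs of the exact run, along which $f$ is locally independent of $g$. Hence $\xi_t$ does not move. In later steps $t'$, only $s_{t'}$ and the copy of $s_{t'-1}$ move, and $s_{t'}$ increases at rate $2^{t-t'}$. The derivative of $W$ has three contributions.

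- The guess contributes $2\omega_k\kappa\mu^{3k}\le\mu^N$.
- Each alarm $j\le N$ is critical and has $e_j=0$, so $0\le r_j\le7$ and its contribution is nonpositive. The alarm $\tau$ contributes at most $-7\lambda^{2\tau}2^{-T}\le-7\mu^{9PT}$.
- The terms with slot index above $N$ contribute at most $C\lambda^{2N}$, since all node values and rates are bounded.

The total is at most $\mu^N+C\mu^{4N}-7\mu^{9PT}$, which is negative because $N\ge10PT$. This contradicts the choice of $U$.

All the added constraints are therefore strict. Thus $U$ is a local minimizer on $\Omega$ that is not global. ∎

*Corollary 6.1:* For every $\epsilon>0$ there is a plant with $\nu=2$ and spectral radius less than $\epsilon$, whose pieces have Hessians with condition number less than $1+\epsilon$ at every horizon, such that the following hold.

1) Given $(x_0,N)$, it is NP-hard to distinguish failure of (P4) from (P3). Deciding (P3) and deciding (P4) are both coNP-complete.

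2) There is $c>0$ with the following property for all large $N$. If a set of initial states contains all states satisfying (P3) and only states satisfying (P4), then it is not a union of fewer than $2^{cN}$ convex sets.

3) No algorithm, given a rational $x_0$, distinguishes the case where (P3) holds for all $N$ from the case where (P4) fails for all large $N$.

*Proof:* Use a machine that performs one of three tasks, selected by the first input symbol. By (7), every Hessian is $2I+O(\lambda)$ in norm, uniformly in $N$. The spectral claims therefore hold for small $\mu$.

The first task is to guess and check a satisfying assignment of a Boolean formula within a polynomial number $T$ of steps. Take $N=10PT$ and $\kappa=\mu^N$. Then $x_0$ is computable in polynomial time, and Theorem 6.1 gives the hardness in 1).

For membership in coNP, failure of (P3) is witnessed by two critical points. Failure of (P4) is witnessed by two local minimizers with different costs. By Section II, these witnesses have polynomial size and can be checked in polynomial time.

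The second task is to accept a word of length $l$ over two letters iff it ends in the first letter. This takes $l+O(1)$ steps. Given $N$, take $l=\lfloor N/(10P)\rfloor-O(1)$ and $\kappa=\mu^N$.

Only one coordinate of $\xi_0$ depends on the word. The $2^l$ initial states therefore lie on a line, in lexicographic order. They alternate between violating (P4) and satisfying (P3). A convex set containing two states of the latter kind contains one of the former, so at least $2^{l-1}$ convex sets are needed. This proves 2).

The third task is to run a deterministic universal machine and accept if it halts. With $\kappa=1$, the state $x_0$ does not depend on $N$. Theorem 6.1 then reduces the halting problem to the problem in 3). ∎

*Remark 6.2:* Off-line computation does not remove the obstacle in 1). Sound tests that accept all instances with (P3), given by circuits of size polynomial in $N$ and the bit size of $x_0$, would imply NP ⊂ P/poly.

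*Remark 6.3:* The plant has a large state dimension and a stable uncontrollable part, and the reduction in 1) uses initial states with a number of digits proportional to $N$. No hardness is claimed for a particular low-order plant, such as the converter of [4].

## VII. EXAMPLE

A small example shows that the four properties are distinct and illustrates the guess cost in (4). Let
$$x_{k+1}=(u_k^+,u_k^-)',\qquad u_k\in[-1,1],\qquad Q=I,\qquad x_{\rm ref}=(-\kappa,1)',$$
with $\kappa>-1$ and $N\ge2$. Up to a constant, $V=\sum_k\psi(u_k)$, where
$$\psi(u)=\begin{cases}(u+1)^2&u\le0,\\1+2\kappa u+u^2&u\ge0.\end{cases}$$
The unique global minimizer is $(-1,\dots,-1)$.

- The slope jumps from $2$ to $2\kappa$ at zero, so (P1) holds iff $\kappa\ge1$.
- For $u>0$ we have $\psi'(u)(u+1)-\psi(u)=2\kappa-1+2u+u^2$, so (P2) holds iff $\kappa\ge1/2$.
- The point $u=0$ is critical iff $\kappa\le0$, and there is no positive critical point for $\kappa\ge0$. Thus (P3) holds iff $\kappa>0$.
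- For $\kappa<0$ the point $u=-\kappa$ is a spurious local minimizer, and (P4) holds iff $\kappa\ge0$.

In Sections IV and VI, the slope to the right of zero depends on the other inputs. Deciding whether a set of inputs can make each other's slopes negative is the source of both hardness results.

## VIII. CONCLUSION

The paper examined how far the quasiconvexity certificate of [4] can be extended in polynomial time, assuming P ≠ NP. For arbitrary plants, it cannot be extended to all star-convex costs. For a fixed plant with spectral radius at most one it can, but for some such plants it cannot be extended to all costs with one critical point.

For one stable plant with a single breakpoint, the quasiconvex initial states are described by $N$ inequalities, whereas the states without spurious local minima require exponentially many convex sets. The smallest state dimension in which the fixed-plant lower bounds hold remains open.
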